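\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cost}{\mathbf{sc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Limits of Abstention in Elections with Many Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghodsi, Latifian, and Seddighin showed that, with two candidates, the abstention of weakly motivated voters can lower metric distortion from $3$ to about $\sqrt2$. We ask how much of this gain can survive with $m$ candidates. Each voter either abstains or submits her full ranking, and her probability of voting is an arbitrary function of her sorted distances to the candidates. The expected winner is the output of a deterministic rule on the expected ballot counts.

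On the line, with $m=2^k\ge16$ candidates and strict preferences, the best distortion of the expected winner over all participation functions and all rules is exactly the root $\delta\in(1,3)$ of $\delta\big(\frac{\delta-1}{2}\big)^{k-1}=1$. For general $m$ it is $3-\frac{2\ln3}{\log_2m}+O(\log^{-2}m)$, so the gain vanishes as the number of candidates grows. In general metric spaces we prove a lower bound of $3-\frac{8}{m+2}$. Hence for $m\ge16$, unlike for two candidates, the line is not the worst metric.
\end{abstract}

\section{Introduction}

A voting rule has to choose a candidate while knowing only a little about the voters. In the spatial model, voters and candidates are points of a metric space, and the social cost of a candidate is its total distance to the voters. The rule sees only rankings. Its \emph{distortion} is the largest possible ratio between the social cost of the winner and that of the best candidate. The best distortion of a deterministic rule is $3$ \cite{ABP,GHS}. The lower bound needs only two candidates: half of the voters stand on one of them, and the other half stand near the midpoint and narrowly prefer the other.

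Ghodsi, Latifian, and Seddighin \cite{GLS} observed that the second group has little reason to vote. They showed that letting such voters stay home roughly halves the distortion of a two-candidate election, and they asked what happens with more candidates. There are many ways to extend their model of turnout, and many rules to pair with each extension. We consider all of these choices together.

\begin{quote}
With $m$ candidates, what is the smallest distortion that any abstention behavior and any voting rule can jointly guarantee?
\end{quote}

\subsection{Abstention}

Spatial theories of turnout go back to Downs \cite{Downs}. They distinguish a voter who abstains from \emph{indifference}, because the candidates look alike to her, from one who abstains from \emph{alienation}, because even her favorite is far away. Following Kirchg\"assner \cite{K}, the model of \cite{GLS} captures both. A voter at distances $t_1\le t_2$ from the two candidates votes with probability
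\begin{equation}\label{eq:gls}
\left(\frac{t_2-t_1}{t_1+t_2}\right)^{\beta},\qquad 0\le\beta\le1 .
\end{equation}
Under majority rule, the expected winner has worst-case distortion about $1.522$ for $\beta=1$. Numerically, the best $\beta$ gives about $\sqrt2$.

With more candidates, a voter may be indifferent about one comparison and care greatly about another, yet she decides only once whether to vote. Consider two distant parties, each a tight cluster of $2^p$ candidates. To achieve distortion $D<3$, a voter midway between the parties must vote at most $\frac{D-1}{2}$ times as often as a voter beside one of them. But the latter voter is herself a midpoint voter in another election, between two halves of her own party. So turnout must fall by the factor $\frac{D-1}{2}$ each time the party size doubles. It also cannot fall by more than a factor $D$ overall, since a voter who is undecided within her party still cares which party wins. With $2^k$ candidates, these requirements suggest $D\big(\frac{D-1}{2}\big)^{k-1}\ge1$. We prove that on the line this condition is necessary, and that for $k\ge4$ it is sufficient.

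\subsection{Our Work}

For real $k\ge2$, let $\delta_k$ be the unique solution in $(1,3)$ of
\begin{equation}\label{eq:delta}
\delta\left(\frac{\delta-1}{2}\right)^{k-1}=1 .
\end{equation}
The left side increases with $\delta$ and decreases with $k$, so $\delta_k$ increases with $k$. From $\delta_k=1+2\delta_k^{-1/(k-1)}$ we get first $\delta_k=3-O(1/k)$, and then
\begin{equation}\label{eq:asym}
\delta_k=3-\frac{2\ln 3}{k}+O(k^{-2}).
\end{equation}
Some approximate values are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$2^k$ & $4$ & $8$ & $16$ & $32$ & $64$ & $1024$\\
$\delta_k$ & $2$ & $2.315$ & $2.478$ & $2.578$ & $2.646$ & $2.785$\\
\bottomrule
\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:main}, concerns the expected winner on the line. If $m\ge2^k$ for an integer $k\ge2$, then no participation function and deterministic rule have distortion below $\delta_k$. The function may depend on the voter's sorted distances in any way; we assume neither continuity, monotonicity, nor scale invariance. In particular, the bounds of \cite{GLS} are out of reach already with four candidates. For $m=2^k\ge16$ we attain $\delta_k$ with an explicit function and rule. This function depends only on distance ratios, and it responds to indifference and alienation in the same direction as \eqref{eq:gls}.

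Next we consider the actual, random winner on the line. In large elections with $m=2^k\ge16$, the value $\delta_k$ is also the exact threshold for guarantees that hold with high probability, even for randomized rules. Moreover, every randomized rule has worst-case expected distortion at least $2-O(1/\log m)$, while $2$ is achievable with no abstention at all \cite{AP}.

Finally, in general metric spaces the worst-case distortion of the expected winner is at least $3-\frac8{m+2}$. For every $m\ge16$ this exceeds the optimum on the line. Thus the reduction from general metrics to the line, proved in \cite{GLS} for two candidates, does not extend to these elections.

\subsection{Related Work}

Anshelevich, Bhardwaj, and Postl \cite{ABP} introduced metric distortion and proved the lower bound of $3$. Gkatzelis, Halpern, and Shah \cite{GHS} matched it for any number of candidates. Anshelevich and Postl \cite{AP} showed that the optimal randomized distortion on the line is $2$. The work closest to ours is \cite{GLS}, from which we take the model for $m=2$ and the notions of expected winner and expected distortion. Treating the voters' behavior as something to optimize goes back to the embeddings of Caragiannis and Procaccia \cite{CP}.

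Several papers let the strength of preferences reach the rule by other means. Abramowitz, Anshelevich, and Zhu \cite{AAZ} assume that voters report their distance ratios. They obtain the optimal deterministic distortion $\sqrt2$ for two candidates, and distortion $2$ for any number. Goyal and Sarmasarkar \cite{GS} study noisy rankings in which the order of each pair depends on the distance ratio for that pair. Anshelevich, Filos-Ratsikas, Jerrett, and Voudouris \cite{AFJV} add an approval set to the ranking and obtain $2\sqrt2-1$ on the line. Our lower bound shows that abstention cannot match the guarantees of \cite{AAZ,AFJV} once $m\ge8$. Abbaszadeh, Ansarifar, Latifian, and Seddighin \cite{AALS} let voters mark large gaps between consecutive candidates, and prove lower bounds that tend to $3$ with $m$ for a fixed threshold. Their bounds concern that ballot format, and do not cover behavior that depends on the whole distance vector.

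We use several known ideas. Each step of our lower bound is a version of the pair of indistinguishable elections from \cite{ABP}. Our rule recovers the order of the candidates on the line, an idea due to Elkind and Faliszewski \cite{EF}, and holds weighted contests between neighbors, as in \cite{AFJV}. Its analysis measures each voter's excess cost against the distance between two candidates, as in \cite{AAZ}. The cyclic profile and the distances near $1$ and $3$ in Section~\ref{sec:general} are standard in this literature.

\section{Preliminaries}

An election $\xi$ is specified by the following data.
\begin{itemize}
\item A metric space with distance $d$. Until Section~\ref{sec:general}, it is the real line.
\item Candidates $1,\dots,m$, located in this space.
\item A finite nonempty set of voters, located in this space. Voter $v$ represents a population $q_v>0$, and $n=\sum_vq_v$.
\end{itemize}
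Throughout, preferences are strict: no voter is equidistant from two candidates. For the expected winner we allow real populations, as does the tight example of \cite{GLS}. In Section~\ref{sec:expected}, every voter is one individual.

\begin{definition}
The social cost of candidate $a$ is $\cost(a)=\sum_vq_v\,d(v,a)$. The distortion of $a$ is $\cost(a)/\cost(o)$, where $o$ minimizes the social cost. We read $0/0$ as $1$.
\end{definition}

\subsection{Voting Behavior of Individuals}

A \emph{type} is a vector $t$ with $0\le t_1\le\dots\le t_m$. It is \emph{strict} if its entries are distinct. The type $t(v)$ of a voter lists her distances to the candidates in increasing order, so it is always strict. Other types will appear only as limits.

A \emph{participation function} is any map $f$ from strict types to $[0,1]$. With probability $f(v):=f(t(v))$, voter $v$ submits her ranking of the candidates by distance. Otherwise she abstains. Formula \eqref{eq:gls} is an example with $m=2$.

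\subsection{Expected Winner and Expected Distortion}

A \emph{tally} assigns a nonnegative count to every ranking. A \emph{rule} maps a tally and the total population $n$ to a candidate. Rules are deterministic unless we say otherwise. Our lower bounds allow the rule to use $n$, and our own rule does not use it.

In the \emph{expected tally}, each voter $v$ adds $q_vf(v)$ to the count of her ranking. The \emph{expected winner} is the output of the rule on this tally. We define
\[
D^*_m=\inf_{f,\ \text{rule}}\ \ \sup_{\xi}\ \big(\text{distortion of the expected winner of }\xi\big),
\]
where $\xi$ ranges over elections on the line with $m$ candidates.

When the voters are individuals who decide independently, we can also apply the rule to the ballots actually cast. We call its output the \emph{winner}. The mean distortion of the winner is the \emph{expected distortion}.

\section{Distortion of the Expected Winner}

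\begin{theorem}\label{thm:main}
For every $m\ge4$,
\[
\delta_{\lfloor\log_2m\rfloor}\ \le\ D^*_m\ \le\ \delta_{\max\{4,\log_2m\}} .
\]
In particular, $D^*_{2^k}=\delta_k$ for every integer $k\ge4$, and $D^*_m=3-\frac{2\ln3}{\log_2m}+O(\log^{-2}m)$.
\end{theorem}

The idea of the lower bound is to move a voter along the line so that her two nearest blocks of candidates trade places in her ranking. Low distortion forces an inequality between her participation probabilities before and after the move. We find a sequence of moves that returns exactly to its starting type, and multiply the inequalities.

\begin{definition}\label{def:disp}
Let $t,t'$ be types with positive entries, let $1\le s\le m/2$ be an integer, and let $\Delta>0$. We call $t\to t'$ a \emph{displacement} of order $s$ and length $\Delta$ if $t'_s<t'_{s+1}$ and
\[
t'_c=t_{s+c}-\Delta,\quad t'_{s+c}=t_c+\Delta\quad(1\le c\le s),
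\qquad\qquad
t'_c\in\{t_c-\Delta,\ t_c+\Delta\}\quad(c>2s).
\]
\end{definition}

\begin{definition}
Let $D>1$. A \emph{$D$-trap} for $f$ is a displacement $t\to t'$ of some order $s$ between strict types, together with numbers $x,y\ge0$ such that $xf(t)=yf(t')$ and
\begin{equation}\label{eq:trap}
x\,t_1+y\,t'_{s+1}>D\,(x\,t_{s+1}+y\,t'_1).
\end{equation}
\end{definition}

The next two lemmas say that a trap defeats every rule, and that traps cannot be avoided. Their proofs are in Section~\ref{sec:valid}.

\begin{lemma}\label{lem:twins}
Let $t\to t'$ be a displacement of order $s$ between strict types. There are distinct rankings $\pi,\pi'$ and disjoint sets $B,B'$ of candidates with the following property. For all $x,y\ge0$, not both zero, there are elections $\xi(x,y)$ and $\xi'(x,y)$ on the line, each consisting of population $x$ of type $t$ and population $y$ of type $t'$, such that:
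\begin{itemize}
\item The two groups have rankings $\pi$ and $\pi'$, respectively, in $\xi(x,y)$. They have rankings $\pi'$ and $\pi$, respectively, in $\xi'(x,y)$.
\item If \eqref{eq:trap} holds, then every candidate outside $B$ has distortion above $D$ in $\xi(x,y)$, and every candidate outside $B'$ has distortion above $D$ in $\xi'(x,y)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:trap}
Let $k\ge2$ be an integer, $m\ge2^k$, and $1<D<\delta_k$. Every participation function has a $D$-trap.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $f$, a rule, and $1<D<\delta_{\lfloor\log_2m\rfloor}$. Take a $D$-trap from Lemma~\ref{lem:trap} and the two elections from Lemma~\ref{lem:twins}. They have the same total population. Since $xf(t)=yf(t')$, they also have the same expected tally, and hence the same expected winner. This candidate is outside $B$ or outside $B'$, so its distortion exceeds $D$ in one of the elections.
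\end{proof}

\subsection{A Matching Upper Bound}\label{sec:upper}

Fix a real $k\ge4$ with $m\le2^k$. In this subsection and in Section~\ref{sec:pairs}, put
\[
D=\delta_k,\qquad \lambda=\frac{D-1}{2},\qquad \gamma=\log_2\frac1\lambda>0,\qquad
\kappa(r)=\max\{\lambda,\ D-(D+1)r\}\quad(r\ge0).
\]
The function $\kappa$ decreases linearly from $D$ to $\lambda$ on $[0,1/2]$ and is constant afterwards. Equation \eqref{eq:delta} says that $2^{(k-1)\gamma}=D$. Since $(1+\sqrt2)2^{-3/2}<1$, we have $D\ge\delta_4>1+\sqrt2$, and therefore
\begin{equation}\label{eq:big}
D^2-2D-1>0 .
\end{equation}

Our participation function is
\begin{equation}\label{eq:f}
f(t)=\min_{1\le p\le m}\ \left(\frac2p\right)^{\gamma}\kappa\!\left(\frac{t_1}{t_p}\right),
\end{equation}
where $t_1/t_1$ always means $1$. The term $p=1$ equals $1$, and $(2/p)^\gamma\ge1/D$ for all $p\le m$. Thus
\[
\tfrac14<\lambda/D\le f(t)\le1 .
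\]
The probability does not increase when the favorite moves away from the voter, or when another candidate comes closer to tying the favorite. A voter with $p$ almost equally good favorites, and all other candidates far away, votes with probability about $p^{-\gamma}$.

Our rule gives the ballots different weights in different contests. A ballot that ranks $a$ above $b$ gives $a$ a score of $j^{\gamma/2}$ against $b$, where $j$ is the number of candidates it ranks above $b$. Let $S(a,b)$ be the total score of $a$ against $b$ in the tally. Two candidates are \emph{neighbors} if no candidate lies between them on the line. The rule elects the candidate $w$ of the following lemma.

\begin{lemma}\label{lem:axis}
Given only a tally whose ballots come from an election on the line, one can find a candidate $w$ such that $S(w,b)\ge S(b,w)$ for every neighbor $b$ of $w$.
\end{lemma}

\begin{lemma}\label{lem:margin}
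Let $a\ne o$ be candidates, and let $b$ be the neighbor of $a$ in the direction of $o$. Let $S$ be the scores of the expected tally under \eqref{eq:f}. There is a number $\theta\in[0,4d(a,o)]$ such that
\[
\cost(a)-D\,\cost(o)\ \le\ \theta\,\big(S(b,a)-S(a,b)\big).
\]
\end{lemma}

We prove both lemmas in Section~\ref{sec:pairs}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $k=\max\{4,\log_2m\}$. If the expected winner $w$ differs from the optimal candidate $o$, apply Lemma~\ref{lem:margin} with $a=w$. Its right side is at most $0$ by Lemma~\ref{lem:axis}, so $\cost(w)\le\delta_k\cost(o)$. The asymptotic formula follows from the two bounds and \eqref{eq:asym}.
\end{proof}

\subsection{Valid Displacements}\label{sec:valid}

Here we prove Lemmas~\ref{lem:twins} and~\ref{lem:trap}. In this subsection, $f$ is an arbitrary participation function and $D>1$.

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
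In $\xi(x,y)$, put population $x$ at $0$ and population $y$ at $\Delta$, omitting a group of population zero. For $c\le s$, put candidate $c$ at $-t_c$ and candidate $s+c$ at $t_{s+c}$. For $c>2s$, put candidate $c$ at $-t_c$ if $t'_c=t_c+\Delta$, and at $t_c$ otherwise.

A voter at $0$ has type $t$ and ranking $\pi=(1,\dots,m)$. A voter at $\Delta$ has type $t'$. Her ranking $\pi'$ is obtained from $\pi$ by exchanging the blocks $B'=\{1,\dots,s\}$ and $B=\{s+1,\dots,2s\}$. Candidate $s+1$ has social cost $xt_{s+1}+yt'_1$, while every candidate outside $B$ has social cost at least $xt_1+yt'_{s+1}$. This proves the claims about $\xi(x,y)$. To obtain $\xi'(x,y)$, exchange the locations of candidates $c$ and $s+c$ for every $c\le s$.
\end{proof}

Call a displacement of order $s$ \emph{valid} if $t'_{s+1}>Dt'_1$. Its \emph{price} is then the positive number
\[
P=\frac{Dt_{s+1}-t_1}{t'_{s+1}-Dt'_1}.
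\]
It is convenient to work with types that have ties. Since $f$ may be discontinuous, we use its upper envelope
\[
\bar f(t)=\inf_{\eta>0}\ \sup\{f(z): z\text{ is a strict type and }\|z-t\|_\infty<\eta\}.
\]
This is defined for every type, takes values in $[0,1]$, and is at least $f$ on strict types.

\begin{lemma}\label{lem:price}
Suppose that $f$ has no $D$-trap, and let $t\to t'$ be a valid displacement of price $P$. Then $\bar f(t)\le P\bar f(t')$. If $t$ and $t'$ are strict, then also $f(t')>0$.
\end{lemma}

\begin{proof}
First let both types be strict. If $f(t')=0$, then $(x,y)=(0,1)$ gives a trap. So $f(t')>0$. The pair $(x,y)=(f(t'),f(t))$ must violate \eqref{eq:trap}, and this rearranges to $f(t)\le Pf(t')$.

In general, choose strict types $z^{(\ell)}$ converging to $t$ such that $f(z^{(\ell)})$ converges to $\bar f(t)$. Put
\[
\Delta_\ell=\Delta-\|z^{(\ell)}-t\|_\infty-1/\ell .
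\]
Obtain $\tilde z^{(\ell)}$ from $z^{(\ell)}$ by the formulas of Definition~\ref{def:disp}, with length $\Delta_\ell$ and the same order and signs as in $t\to t'$. Then $\tilde z^{(\ell)}$ converges to $t'$.

We claim that $\tilde z^{(\ell)}$ is strictly increasing for large $\ell$. Only positions $c$ with $t'_c=t'_{c+1}$ need checking. For these we have $c\ne s$, so $t'_c$ and $t'_{c+1}$ are obtained from entries $t_i$ and $t_j$ with $i<j$. If the two signs agree, then $z^{(\ell)}_i<z^{(\ell)}_j$ gives the claim. If they differ, the tie must be $t_i+\Delta=t_j-\Delta$. Then $z^{(\ell)}_j-z^{(\ell)}_i>2\Delta_\ell$, which again gives the claim.

Thus, for large $\ell$, the pair $z^{(\ell)},\tilde z^{(\ell)}$ forms a valid displacement between strict types, and its price tends to $P$. By the strict case,
$\bar f(t)\le P\limsup_\ell f(\tilde z^{(\ell)})\le P\bar f(t')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
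Suppose that $f$ has no $D$-trap. We construct a type $T$ and show both that $\bar f(T)=0$ and that $\bar f(T)>0$.

\medskip\noindent\textbf{Step 1: a closed sequence of displacements.}
Assume first that $m=2^k$, and let $h=m/2$. For a small $\eps>0$, put
\[
\eps_p=\eps^{k-p}\quad(0\le p\le k-1),\qquad\quad \sigma_c=\eps_{\lceil\log_2c\rceil}\quad(1\le c\le h).
\]
For $0\le p\le k-1$, define $T^p$ by
\[
T^p_c=\sigma_c+|\sigma_c-\eps_p|,\qquad T^p_{h+c}=1+\sigma_c-|\sigma_c-\eps_p|\qquad(1\le c\le h).
\]
Both expressions are nondecreasing in $c$. The first lies in $[\eps_0,2\eps]$ and the second in $[1-\eps,1+\eps]$, so $T^p$ is a type. As $p$ decreases, the near half of the candidates spreads out and the far half contracts.

For $0\le p\le k-2$, we claim that $T^{p+1}\to T^p$ is a displacement of order $s=2^p$ and length $\Delta=\eps_{p+1}-\eps_p$. The first $2s$ entries of $T^{p+1}$ equal $\eps_{p+1}$. The first $s$ entries of $T^p$ equal $\eps_{p+1}-\Delta$, and the next $s$ equal $\eps_{p+1}+\Delta$. Every other entry changes by $\pm\Delta$, because no $\sigma_c$ lies strictly between $\eps_p$ and $\eps_{p+1}$. This proves the claim. For small $\eps$ the displacement is valid, with price
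\[
\frac{(D-1)\eps_{p+1}}{2\eps_{p+1}-(D+1)\eps_p}=\frac{D-1}{2-(D+1)\eps}.
\]

The two extreme types are given by
\[
T^0_c=2\sigma_c-\eps_0,\qquad T^0_{h+c}=1+\eps_0,\qquad T^{k-1}_c=\eps,\qquad T^{k-1}_{h+c}=1+2\sigma_c-\eps .
\]
Hence $T^0\to T^{k-1}$ is a displacement of order $h$ and length $1+\eps_0-\eps$. For small $\eps$ it is valid, with price
\[
\frac{D+(D-1)\eps_0}{1+2\eps_0-(D+1)\eps}.
\]
We now have a closed sequence $T^0\to T^{k-1}\to T^{k-2}\to\dots\to T^0$. As $\eps$ tends to $0$, the product of its prices tends to $D\big(\frac{D-1}2\big)^{k-1}$, which is less than $1$ because $D<\delta_k$. Fix $\eps<1/(2m+4)$ small enough that all these displacements are valid and the product is less than $1$.

If $m>2^k$, keep $h=2^{k-1}$ and append $m-2^k$ equal entries to each type. Their common value starts at $2$. Traverse the sequence twice. At each step, add the length of the displacement to this value during the first traversal, and subtract it during the second. The value never drops below $2$ and ends at $2$. So we again have a closed sequence of valid displacements whose prices have product less than $1$.

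Let $T$ be the starting type, that is, $T^0$ with any appended entries. Applying Lemma~\ref{lem:price} around the sequence gives $\bar f(T)=0$.

\medskip\noindent\textbf{Step 2: reaching $T$ from a strict type.}
We have $T_1=\eps_0$, $T_2=2\eps_1-\eps_0$, and $T_3\ge\eps_1/\eps$. Let $\Delta=T_2-T_1<2\eps_1$. For $0\le r\le m+1$, define
\[
U^r_1=T_1,\qquad U^r_2=T_2,\qquad U^r_c=T_c+\Delta\,(c-|c-r|)\quad(c\ge3).
\]
The quantity $c-|c-r|$ is nondecreasing in $c$, and $U^r_3\ge\eps_1/\eps-2(m+1)\eps_1>T_2$. So every $U^r$ is a type. Moreover, $U^0=T$, and $U^m$ and $U^{m+1}$ are strict.

Each $U^{r+1}\to U^r$ is a displacement of order $1$ and length $\Delta$. It is valid because $T_2/T_1=2/\eps-1>3>D$. Lemma~\ref{lem:price}, applied to $U^{m+1}\to U^m$, gives $\bar f(U^m)\ge f(U^m)>0$. Applied along $U^m\to\dots\to U^0$, it then gives $\bar f(T)>0$. This contradicts Step~1.
\end{proof}

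\subsection{Contests between Neighbors}\label{sec:pairs}

We return to the notation of Section~\ref{sec:upper} and prove Lemmas~\ref{lem:axis} and~\ref{lem:margin}.

\begin{proof}[Proof of Lemma~\ref{lem:axis}]
If the tally is zero, any candidate will do. Otherwise, consider the ballots with positive count. Let $I$ be the interval of candidates from the leftmost first choice to the rightmost first choice. Every ballot ranks a candidate outside $I$ below the nearer endpoint of $I$. A candidate in $I$ is ranked above all candidates to its right by a ballot with the leftmost first choice, and above all candidates to its left by a ballot with the rightmost first choice. So $I$ is exactly the set of candidates that are not unanimously ranked below another candidate, and the tally determines it.

The two ballots just mentioned order $I$ from left to right and from right to left. Conversely, every ballot ranks an endpoint last within $I$. If two ballots order $I$ in opposite ways, each therefore ranks an endpoint first within $I$, and so follows the line. Thus the tally determines the order $c_1,\dots,c_r$ of $I$ along the line, up to reversal.

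Let $w=c_i$ for the first $i<r$ with $S(c_i,c_{i+1})\ge S(c_{i+1},c_i)$, or $w=c_r$ if there is no such $i$. The required inequality holds for the neighbors of $w$ in $I$. For a neighbor $b\notin I$, we have $S(b,w)=0$.
\end{proof}

We need two inequalities for the function $\kappa$.

\begin{observation}\label{obs:kappa}
\leavevmode
\begin{itemize}
\item[(i)] If $0\le\tau\le1$ and $y\ge0$, then $\lambda\,\kappa(\tau y)\le\kappa(\tau/2)\,\kappa(y)$.
\item[(ii)] If $0\le s\le1/2$ and $x\ge0$, then $(1-2\lambda x)\,\kappa\!\left(\frac{s}{1+3x-s}\right)\le\kappa(s)$.
\end{itemize}
\end{observation}

\begin{proof}
(i) For $y\ge1/2$, we have $\kappa(y)=\lambda$ and $\kappa(\tau y)\le\kappa(\tau/2)$. On $[0,1/2]$ both sides are affine in $y$, and the inequality holds at both endpoints.

(ii) Let $y=s/(1+3x-s)$. If $y\ge1/2$, the left side is at most $\lambda\le\kappa(s)$. Otherwise, the right side minus the left side, multiplied by $1+3x-s$, equals
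\[
\Big[(D+1)s^2-2(2D+1)sx+3D(D-1)x^2\Big]+D(D-1)\,x\,(1-2s).
\]
The last term is nonnegative. The quadratic form in brackets is positive definite, because \eqref{eq:big} gives
\[
3D(D^2-1)-(2D+1)^2=(3D+2)(D^2-2D-1)+1>0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Identify voters and candidates with their locations. Since \eqref{eq:f} is scale invariant, we may assume that $a=0$ and $o=1$, so that $0<b\le1$. For a voter $v$, let $N(v)$ be the number of candidates she ranks above the worse of $a$ and $b$. Put
\[
g(v)=d(v,a)-D\,d(v,o),\qquad e(v)=f(v)\,N(v)^{\gamma/2}>\tfrac14 .
\]
Then $S(a,b)$ is the sum of $q_ve(v)$ over the voters who prefer $a$ to $b$, and $S(b,a)$ is the same sum over the other voters. By the triangle inequality, $g(v)\le1$ for every voter.

Let $u$ be a voter who prefers $a$ to $b$, and put $s=\max\{u,0\}<1/2$ and $i=N(u)$. Then
\begin{equation}\label{eq:gu}
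-g(u)=D(1-u)-|u|\ \ge\ D-(D+1)s=\kappa(s)>0 .
\end{equation}
We also have the following bound: if $z\ge0$ and the interval $(0,1+z]$ contains at least $p\ge1$ candidates, then
\begin{equation}\label{eq:eu}
e(u)\le p^{-\gamma/2}\,\kappa\!\left(\frac{s}{1+z-s}\right).
\end{equation}
Indeed, the $i$ candidates that $u$ ranks above $b$ lie at or to the left of $0$, so they differ from those $p$ candidates. If $u\ge0$, then $t_1(u)=s$, and all $i+p$ candidates are within distance $1+z-s$ of $u$. Hence $t_1(u)/t_{i+p}(u)\ge s/(1+z-s)$. This also holds if $u<0$, since then $s=0$. Now \eqref{eq:eu} follows from term $i+p$ of \eqref{eq:f} and the inequality $2/(i+p)\le(ip)^{-1/2}$.

The main claim is that for every such $u$, and every voter $v$ who prefers $b$ to $a$,
\begin{equation}\label{eq:pair}
\frac{g(v)}{e(v)}\le\frac{-g(u)}{e(u)} .
\end{equation}
By \eqref{eq:gu}, we may assume $g(v)>0$. Put $x=|v-1|$ and $j=N(v)$. Since $0<v\le1+x$,
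\begin{equation}\label{eq:gv}
0<g(v)=v-Dx\le1-2\lambda x .
\end{equation}
Let $p$ attain the minimum in \eqref{eq:f} for $v$. We consider two cases.

\medskip\noindent\textbf{Case I} ($p>j$). Put $r=x/v$, so that $r<1/D$. We have $t_1(v)\le x$ and $t_p(v)\ge t_{j+1}(v)=v$, and therefore $f(v)\ge\kappa(r)/D$. Also $v(1-r)\le1$. By \eqref{eq:big}, $D-1\ge(D+1)/D$. Hence
\[
g(v)=v(1-Dr)\le\frac{1-Dr}{1-r}\le1-(D-1)r\le1-\frac{D+1}{D}\,r\le\frac{\kappa(r)}{D}\le f(v)\le e(v).
\]
On the other hand, \eqref{eq:eu} with one candidate and $z=0$ gives $e(u)\le\kappa\big(\frac s{1-s}\big)\le\kappa(s)\le-g(u)$. So the left side of \eqref{eq:pair} is at most $1$ and the right side is at least $1$.

\medskip\noindent\textbf{Case II} ($p\le j$). Put $\rho=t_p(v)$ and $r=t_1(v)/t_p(v)$, so that $r\rho=t_1(v)\le x$. Since $2^\gamma=1/\lambda$,
\begin{equation}\label{eq:ev}
e(v)=(2/p)^\gamma\,\kappa(r)\,j^{\gamma/2}\ \ge\ p^{-\gamma/2}\,\kappa(r)/\lambda .
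\end{equation}
Voter $v$ ranks her $p$ nearest candidates above $a$, so they lie in $(0,1+x+\rho]$. Thus \eqref{eq:eu} applies with $z=x+\rho$.

Let $\tau=\min\{1,2r\}$ and $y=s/(1+3x-s)$. From $\tau\rho\le2x$ we get $\tau(1+x+\rho-s)\le1+3x-s$, and so $s/(1+z-s)\ge\tau y$. Also $\kappa(\tau/2)=\kappa(r)$. By \eqref{eq:eu}, Observation~\ref{obs:kappa}(i), and \eqref{eq:ev},
\[
e(u)\le p^{-\gamma/2}\,\kappa(\tau y)\le p^{-\gamma/2}\,\frac{\kappa(r)}{\lambda}\,\kappa(y)\le e(v)\,\kappa(y).
\]
By \eqref{eq:gv}, Observation~\ref{obs:kappa}(ii), and \eqref{eq:gu},
\[
g(v)\,e(u)\le(1-2\lambda x)\,\kappa(y)\,e(v)\le\kappa(s)\,e(v)\le-g(u)\,e(v).
\]
This proves \eqref{eq:pair}.

\medskip
Finally, let $\theta$ be the maximum of $0$ and the ratios $g(v)/e(v)$ over the voters who prefer $b$ to $a$. Then $0\le\theta\le4$, and $g(v)\le\theta e(v)$ for these voters. By \eqref{eq:gu} and \eqref{eq:pair}, every other voter $u$ has $g(u)\le-\theta e(u)$. Multiplying by the populations and summing proves the lemma.
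\end{proof}

\section{Expected Distortion}\label{sec:expected}

In this section there are $n$ individual voters who participate independently, and the rule receives the ballots actually cast. The same constant $\delta_k$ governs large elections. In particular, the lower bound does not depend on fractional populations.

\begin{theorem}\label{thm:random}
\leavevmode
\begin{itemize}
\item[(a)] Let $k\ge2$ be an integer, $m\ge2^k$, $1<D<\delta_k$, and $0<\eta<1/2$. For every participation function and every rule, possibly randomized, there are arbitrarily large elections on the line in which the winner has distortion above $D$ with probability at least $\frac12-\eta$.
\item[(b)] Let $k\ge4$ be real, $m\le2^k$, and $0<\alpha\le1$. Under the function and rule of Section~\ref{sec:upper}, in every election on the line with $n$ voters, the winner has distortion at most $\delta_k+\alpha$ with probability at least $1-2m\exp(-\alpha^2n/800)$.
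\end{itemize}
\end{theorem}

\begin{proof}
(a) Take a $D$-trap $(t,t',x,y)$ from Lemma~\ref{lem:trap}, and put $\mu=xf(t)=yf(t')$. Fix any $n_0\ge1$. For large $M$, let $X$ and $Y$ be independent Poisson variables with means $Mx$ and $My$. Toss an independent fair coin to choose between the elections $\xi(X,Y)$ and $\xi'(X,Y)$ of Lemma~\ref{lem:twins}.

Condition on either outcome of the coin. By Poisson thinning, the numbers of ballots $\pi$, of ballots $\pi'$, and of abstainers are independent Poisson variables with means $M\mu$, $M\mu$, and $M(x+y-2\mu)$. So the input of the rule, including $n$, is independent of the coin. (If $n=0$, let the winner be a fixed candidate.) Since $B$ and $B'$ are disjoint, with probability at least $1/2$ the winner lies outside the set that corresponds to the chosen election.

For large $M$, with probability at least $1-\eta$ we have $X+Y\ge n_0$ and the pair $(X,Y)$ satisfies the strict inequality \eqref{eq:trap}. Hence, with probability at least $\frac12-\eta$, the election has at least $n_0$ voters and its winner has distortion above $D$. By averaging, some fixed outcome of the coin, $X$, and $Y$ gives the required election.

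(b) Use the notation of Section~\ref{sec:upper}. For a pair of neighbors, the realized difference of their scores is a sum of $n$ independent variables. Each lies in an interval of length at most $m^{\gamma/2}\le\sqrt{D/\lambda}<2$. By Hoeffding's inequality, the sum deviates from its mean by more than $\alpha n/20$ with probability at most $2\exp(-\alpha^2n/800)$. Suppose that this happens for none of the $m-1$ pairs.

By Lemma~\ref{lem:axis}, the winner $w$ then satisfies $S(b,w)-S(w,b)\le\alpha n/20$ for each neighbor $b$, where $S$ denotes the expected scores. If $w$ is not the optimal candidate $o$, then Lemma~\ref{lem:margin} and the triangle inequality give
\[
\cost(w)-D\,\cost(o)\le\frac{\alpha}{5}\,n\,d(w,o)\le\frac\alpha5\big(\cost(w)+\cost(o)\big).
\]
So the distortion of $w$ is at most $\frac{5D+\alpha}{5-\alpha}=D+\frac{(D+1)\alpha}{5-\alpha}\le D+\alpha$.
\end{proof}

Distortion is never below $1$. Letting $D$ tend to $\delta_k$ and $\eta$ tend to $0$ in part (a), we obtain the following.

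\begin{corollary}\label{cor:expected}
Let $m\ge4$. For every participation function and every randomized rule, the supremum of the expected distortion over elections on the line is at least
\[
\frac{1+\delta_{\lfloor\log_2m\rfloor}}{2}=2-\frac{\ln3}{\log_2m}+O(\log^{-2}m).
\]
This remains true if we consider only elections above any given size.
\end{corollary}

When everyone votes, there is a randomized rule with expected distortion at most $2$ on the line for any number of candidates \cite{AP}. So the gain from abstention on the line tends to zero for randomized rules as well.

\section{General Metric}\label{sec:general}

In a general metric space, the rankings can form a long cycle. This makes the gain vanish much faster than on the line.

\begin{theorem}\label{thm:general}
Let $m\ge3$. For every participation function and every deterministic rule, the supremum of the distortion of the expected winner, over elections in arbitrary metric spaces, is at least $3-\frac{8}{m+2}$.
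\end{theorem}

\begin{proof}
Put any two candidates at distance $2$, and any two voters at distance $2$. Every choice of voter--candidate distances in $[1,3]$ then satisfies the triangle inequality. So we may give each voter any ranking and any strict type with entries in $[1,3]$.

Fix a small $\eps>0$. For $1\le j\le m-1$, choose a strict type $t^j$ whose first $j$ entries lie in $[1,1+\eps]$ and whose other entries lie in $[3-\eps,3]$.

Suppose first that $f(t^j)=0$ for some $j$. Let $w$ be the output of the rule on the zero tally with $n=1$. A single voter of type $t^j$ who ranks $w$ last gives distortion at least $(3-\eps)/(1+\eps)$, which exceeds the claimed bound for small $\eps$.

Otherwise, put $q_j=1/f(t^j)$ and $Q=\sum_jq_j$. Let $j^*$ minimize $q_j$ and put $q=q_{j^*}$, so that $Q\ge(m-1)q$. Consider the tally that gives count $1$ to each of the $m$ cyclic shifts of $(1,\dots,m)$. Let $w$ be the output of the rule on this tally with $n=Q+q$, and let $a$ be the cyclic predecessor of $w$.

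For each $j\le m-1$, exactly one shift has $a$ in position $j$ and $w$ in position $j+1$. Assign this ranking to population $q_j$ of type $t^j$. The remaining shift has $w$ first and $a$ last. Assign it to population $q$ of type $t^{j^*}$. This election has the above expected tally and total population, so its expected winner is $w$. Moreover,
\[
\frac{\cost(w)}{\cost(a)}\ge\frac{(3-\eps)Q+q}{(1+\eps)Q+3q}\ge\frac{(3-\eps)(m-1)+1}{(1+\eps)(m-1)+3}.
\]
As $\eps$ tends to $0$, the right side tends to $\frac{3m-2}{m+2}=3-\frac8{m+2}$.
\end{proof}

\begin{corollary}
For every $m\ge16$, the optimal distortion of the expected winner in general metric spaces is strictly larger than $D^*_m$.
\end{corollary}

\begin{proof}
Let $k=\log_2m$ and $G=3-\frac8{m+2}>\frac52$, so that $\frac{G-1}2=\frac{m-2}{m+2}$. By concavity of the logarithm, $(\log_2m-1)/(m-2)$ decreases in $m$. Hence
\[
(k-1)\ln\frac{m+2}{m-2}\le\frac{4(\log_2m-1)}{m-2}\le\frac67<\ln\frac52<\ln G .
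\]
Thus $G\big(\frac{G-1}2\big)^{k-1}>1$, and so $G>\delta_k\ge D^*_m$.
\end{proof}

\section{Future Directions}

We determined the best distortion of the expected winner under abstention on the line, exactly when $m\ge16$ is a power of two, and up to $O(\log^{-2}m)$ in general. Several questions remain.

\begin{itemize}
\item We do not know $D^*_m$ for $3\le m\le15$, or for larger $m$ that are not powers of two. For example, our bounds give only $2\le D^*_4\le\delta_4\approx2.478$.

\item In general metric spaces, the optimum lies between $3-\frac8{m+2}$ and the bound $3$ that holds with full turnout \cite{GHS}. Is it below $3$ for every $m$?

\item We have no matching upper bound for Corollary~\ref{cor:expected}. Theorem~\ref{thm:random}(b) does not bound the expected distortion, since an unlikely winner may be very costly.

\item In our model a voter responds only to her own distances. The lower bound on the line uses the fact that these do not tell her on which side each candidate lies. How much can be gained if turnout may also depend on the distances between the candidates?
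\end{itemize}

\end{document}
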